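# Slope maximization for Gaussian kernel dimension estimation and positive scalar curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard rule selects a Gaussian bandwidth and estimates intrinsic dimension by maximizing the log-log slope of the kernel sum over all pairs of samples. We prove a concentration bound for this estimator that holds for every distribution. On smooth closed submanifolds we compute the largest possible slope to first order in the bandwidth. We then ask which closed connected manifolds have a Euclidean embedding on which the unrounded estimate, maximized over a fixed bounded range $(0,T]$, is consistent for every square-integrable density. Such a manifold must carry a metric of positive scalar curvature. For 2-connected manifolds of dimension at least five, this condition is also sufficient. In dimension at most three, exactly $S^2$ and $S^3$ qualify.

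## 1. Introduction

This paper studies the automatic choice of bandwidth when the dimension $d$ of a submanifold $\Omega\subset\mathbb R^N$ is estimated from i.i.d. samples $X_1,\dots,X_n\in\Omega$. Let $K_t(x,y)=e^{-|x-y|^2/t}$. For a probability measure $\mu$, define the kernel sum and its slope by

$$S_\mu(t)=\iint K_t(x,y)\,d\mu(x)\,d\mu(y),\qquad d_\mu(t)=2\log_2\frac{S_\mu(2t)}{S_\mu(t)}.$$

Coifman et al. [2] read the dimension from the log-log plot of $S_{\mu_n}$, where $\mu_n$ is the empirical measure. Berry and Harlim [3] made this automatic by taking the steepest part of the plot. Given an upper limit $T\in(0,\infty]$, *slope maximization* returns

$$\hat d_n=\max_{0<t\le T}d_{\mu_n}(t),\qquad \hat t_n\in\operatorname*{arg\,max}_{0<t\le T}d_{\mu_n}(t).\tag{1.1}$$

The bandwidth $\hat t_n$ is then used in methods such as diffusion maps, whose convergence theory requires it to tend to zero.

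Andersson [1] proved finite-sample bounds at a prescribed bandwidth for the local slope

$$\hat d(x,t)=2\log_2\frac{\sum_iK_{2t}(x,X_i)}{\sum_iK_t(x,X_i)}.\tag{1.2}$$

That paper observes that maximizing the slope often works but can overestimate the dimension. It leaves the theory of bandwidth selection open.

We ask when slope maximization is consistent. The answer depends on the topology of $\Omega$, and even on its smooth structure. On many manifolds, no smooth embedding makes the rule consistent for all densities.

**Our contributions:**

1. For every distribution, the empirical slope curve concentrates uniformly in $t$ at rate $n^{-1/4}\sqrt{\log n}$, with an absolute constant. This identifies the limit of $\hat d_n$ (Theorem 1).
2. On a smooth closed connected submanifold, the largest slope over all probability measures is $d-\lambda_1t/(2\log 2)+o(t)$. Here $\lambda_1$ is the lowest eigenvalue of an explicit Schrödinger operator (Theorem 2). If $\lambda_1>0$ and $T$ is small, the rule is consistent for all square-integrable densities. If $\lambda_1<0$, there is a smooth density for which it overestimates and $\hat t_n$ stays away from zero (Corollary 3.6).
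3. A closed connected manifold with an embedding that is consistent for all such densities must carry positive scalar curvature. We classify these manifolds for $d\le3$, for simply connected 4-manifolds up to homeomorphism, and for 2-connected manifolds with $d\ge5$ (Theorem 3).

The consistency results concern noiseless samples and the unrounded estimate. The negative results hold for every $T\le\infty$. The general existence result needs $T<\infty$ and does not control the ambient dimension.

**Paper organization:** Section 2 discusses earlier work. Section 3 gives the setup and proves the theorems from a series of lemmas. Section 4 contains examples and Section 5 concludes. Appendix A states the classical results we use, and Appendices B and C prove the lemmas.

## 2. Background and Related Work

Estimating dimension from pair counts goes back to Grassberger and Procaccia [5]. Hein and Audibert [6] treat general compactly supported kernels, and Grillet and Souto [7] give explicit sample sizes when the reach is known. Minimax questions are studied in [8, 9]. Slope maximization was proposed in [3], with a local version in [4]. We know of no earlier characterization of when (1.1) is consistent.

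The small-bandwidth expansion of the Gaussian kernel against a fixed smooth function is known [10, 11]. The operator appearing in it also describes a quantum particle confined to a submanifold [12]. Theorem 2 needs more than this expansion, because it is uniform over all measures, including atomic measures that vary with $t$.

Our geometric condition is a spectral version of the pinching inequality $2|\mathrm{II}|^2<|H|^2$. Pointwise pinching has long been used to restrict topology [13, 14], and inequality (C.2) below is known from that literature [14]. To use the weaker spectral condition, we change the metric conformally by a ground state. This device is used for geodesics in [15] and for isotropic curvature in [16].

For existence we adapt the surgery method of Gromov and Lawson [17], which was carried out extrinsically for mean curvature in [18]. The passage from surgery in codimension four and Stolz's theorem [20] to 2-connected manifolds follows Labbi's treatment of positive Einstein tensor [19].

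## 3. Methodology and main results

Manifolds and embeddings are smooth, and *closed* means compact without boundary. Unless stated otherwise, $\Omega\subset\mathbb R^N$ is closed and connected, of dimension $d\ge1$. Densities are taken with respect to Riemannian volume.

**Definition 3.1 (Tunability).** The submanifold $\Omega$ is *$T$-tunable* if $\hat d_n\to d$ almost surely for every density $p\in L^2(\Omega)$. An abstract manifold is *tunable* if it has a Euclidean embedding that is $T$-tunable for some $T>0$.

By dilation, a tunable manifold has a $T$-tunable embedding for any prescribed finite $T$.

Let $\mathrm{II}$ be the second fundamental form, $H=\operatorname{tr}\mathrm{II}$, and $\mathrm{II}^\circ$ the trace-free part. Define

$$V=\tfrac14\left(|H|^2-2|\mathrm{II}|^2\right),\qquad \mathcal L=-\Delta+V.\tag{3.1}$$

For curves, $V=-|H|^2/4$. For $d\ge2$, the Gauss equation $\mathrm{Scal}=|H|^2-|\mathrm{II}|^2$ gives

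$$\mathcal L=\Big(-\Delta+\frac{d-2}{4(d-1)}\mathrm{Scal}\Big)-\frac{d}{4(d-1)}|\mathrm{II}^\circ|^2.\tag{3.2}$$

The operator in parentheses is the conformal Laplacian.

**Example 3.2 (Spheres and products).** A round $d$-sphere of radius $R$ has $V=d(d-2)/(4R^2)$. For a product embedding, $V$ is the sum of the potentials of the factors.

| Symbol | Description |
|---|---|
| $\lambda_1<\lambda_2\le\cdots$ | Eigenvalues of $\mathcal L$ |
| $\varphi_j$ | Orthonormal eigenfunctions, with $\varphi_1>0$ |
| $A_t$ | Operator on $\Omega$ with kernel $(\pi t)^{-d/2}K_t$ |
| $P_t$ | Heat operator $e^{-t\mathcal L/4}$ |
| $R_t$ | Remainder $(A_t-P_t)/t$ |
| $F_\mu(t),\ E_\mu(t)$ | Quadratic forms $\langle\mu,A_t\mu\rangle$ and $\langle\mu,P_t\mu\rangle$ |

In this notation,

$$d_\mu(t)=d+2\log_2\frac{F_\mu(2t)}{F_\mu(t)}.\tag{3.3}$$

### 3.1. Concentration bounds

In this subsection the sampling distribution $\mu$ is any Borel probability measure on $\mathbb R^N$. Set $K_0(x,y)=\mathbf 1_{x=y}$ and $K_\infty=1$, and define

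$$Z(t)=n\sqrt{S_{\mu_n}(t)},\qquad m(t)^2=\mathbb E\,Z(t)^2=n\big(1+(n-1)S_\mu(t)\big).$$

**Lemma 3.3 (Relative error).** For $t\in[0,\infty]$ and $n^{-1/2}\le\eta\le1$,

$$\mathbb P\big(|Z(t)/m(t)-1|>2\eta\big)\le2e^{-\eta^2\sqrt n/3}.$$

**Theorem 1 (Concentration without regularity).** There is an absolute constant $C$ with the following property. Let $n\ge2$ and $\beta\in(0,1)$, and suppose that $\varepsilon=Cn^{-1/4}\sqrt{\log(n/\beta)}\le1$. Then, with probability at least $1-\beta$,

$$\sup_{t>0}\left|d_{\mu_n}(t)-2\log_2\frac{1+(n-1)S_\mu(2t)}{1+(n-1)S_\mu(t)}\right|\le\varepsilon.\tag{3.4}$$

Consequently, for every $T\le\infty$,

$$\hat d_n\longrightarrow\sup_{0<t\le T}d_\mu(t)\qquad\text{almost surely.}$$

*Proof.* Put $\eta=\varepsilon/60$, which is at least $n^{-1/2}$ when $C$ is large. Both $Z$ and $m$ are continuous and nondecreasing on $[0,\infty]$, and $\sqrt n\le m\le n$. Choose a grid containing $0$ and $\infty$, with at most $2+\eta^{-1}\log n$ points, such that consecutive values of $m$ have ratio at most $1+\eta$.

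For large $C$, Lemma 3.3 and a union bound give $|Z/m-1|\le2\eta$ on the whole grid with probability at least $1-\beta$. Monotonicity then gives $|\log(Z/m)|\le5\eta$ for every $t$. The left side of (3.4) is therefore at most $40\eta/\log2\le\varepsilon$.

Taking $\beta=n^{-2}$ shows that the left side tends to zero almost surely. The fraction in (3.4) increases with $n$ to $S_\mu(2t)/S_\mu(t)$, so its supremum over $t\le T$ converges to the supremum of that limit. ∎

### 3.2. The worst-case slope

Theorem 1 reduces consistency to a question about $d_\mu$. From now on, constants may depend on $\Omega$. We begin with smooth densities.

**Lemma 3.4 (Kernel expansion).** For smooth $f$, we have $A_tf=f-\frac t4\mathcal Lf+O(t^2)$ uniformly on $\Omega$. Hence, if $\mu$ has a smooth density $p$,

$$d_\mu(t)=d-\frac{t}{2\log2}\,\frac{\langle p,\mathcal Lp\rangle}{\|p\|_2^2}+O(t^2).\tag{3.5}$$

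If only $p\in L^2$, we still have $d_\mu(t)\to d$ as $t\to0$.

By Theorem 1 and the last assertion, $\Omega$ is $T$-tunable exactly when $d_\mu(t)\le d$ for all $t\le T$ and all square-integrable densities. The error in (3.5) depends on $p$, so we need estimates that are uniform in the measure.

**Lemma 3.5 (Comparison with the heat operator).** The following hold as $t\to0$, uniformly over nonzero finite positive measures $\mu$ on $\Omega$.

1. $E_\mu(t)=(1+O(t))F_\mu(t)$, and $F_\mu(at)\le C_aF_\mu(t)$ for each fixed $a>0$.
2. The operators $R_t$ are uniformly bounded on $L^2$ and converge strongly to zero.
3. For small $\eta>0$, $f=P_{\eta t}\mu$ and $\tau\in\{t,2t\}$,
$$|\langle\mu,R_\tau\mu\rangle-\langle f,R_\tau f\rangle|\le C(\sqrt\eta+t)F_\mu(t),$$
where $C$ does not depend on $\eta$.

**Theorem 2 (Worst-case slope).** Let $\Omega$ be a closed connected submanifold. As $t\to0$,

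$$\sup_\mu d_\mu(t)=d-\frac{\lambda_1}{2\log2}\,t+o(t),$$

where the supremum is over all Borel probability measures on $\Omega$.

*Proof.* The lower bound is (3.5) with $p\propto\varphi_1$.

For the upper bound, take any sequence $t\to0$ and measures $\mu=\mu^{(t)}$ with $F_\mu(2t)/F_\mu(t)\ge1-\lambda_1t/4$. By (3.3), it suffices to show that this ratio is at most $1-\lambda_1t/4+o(t)$. Multiply each measure by a constant so that $E_\mu(t)=1$. Lemma 3.5(1) gives $E_\mu(2t)\ge1-Ct$.

Write $c_j=\int\varphi_j\,d\mu$, so that $E_\mu(t)=\sum_je^{-t\lambda_j/4}c_j^2$. Then

$$\sum_j\big(1-e^{-t(\lambda_j-\lambda_1)/4}\big)e^{-t\lambda_j/4}c_j^2=1-e^{t\lambda_1/4}E_\mu(2t)\le Ct.$$

All terms are nonnegative. For every $J\ge2$ it follows that

$$\limsup_{t\to0}\sum_{j\ge J}e^{-t\lambda_j/4}c_j^2\le\frac{C}{\lambda_J-\lambda_1}.\tag{3.6}$$

Fix a small $\eta$, and put $f_t=P_{\eta t}\mu$ and $\vartheta=\eta/(1-\eta)$. Since $2\eta=\vartheta+(1-\vartheta)\eta$, Hölder's inequality gives

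$$\sum_{j\ge J}\langle f_t,\varphi_j\rangle^2\le\Big(\sum_{j\ge J}e^{-t\lambda_j/4}c_j^2\Big)^{\vartheta}E_\mu(\eta t)^{1-\vartheta}\qquad(J\ge1).$$

Lemma 3.5(1) bounds $E_\mu(\eta t)$ by a constant $C_\eta$. Together with (3.6), this shows that the sequence $f_t$ is precompact in $L^2$.

Lemma 3.5(2) now gives $\langle f_t,R_\tau f_t\rangle\to0$ for $\tau=t,2t$. By Lemma 3.5(3), $\limsup|\langle\mu,R_\tau\mu\rangle|\le C\sqrt\eta$. As $\eta$ is arbitrary, $F_\mu(\tau)=E_\mu(\tau)+o(t)$. Therefore

$$\frac{F_\mu(2t)}{F_\mu(t)}=E_\mu(2t)+o(t)\le e^{-t\lambda_1/4}+o(t).\qquad∎$$

**Corollary 3.6 (Consistency and failure).**

1. Suppose $\lambda_1>0$. There are $c,T_0>0$ such that, for $T\le T_0$, every finite sample in $\Omega$ satisfies $\hat d_n\le d-c\hat t_n$. For these $T$ and every density $p\in L^2$, we have $\hat d_n\to d$ and $\hat t_n\to0$ almost surely. For smooth $p$, both $d-\hat d_n$ and $\hat t_n$ are $O_{\mathbb P}(n^{-2/(d+2)})$.
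2. Let $p$ be smooth with $\langle p,\mathcal Lp\rangle<0$. Such a density exists whenever $\lambda_1<0$. For every $T\le\infty$, almost surely $\lim\hat d_n>d$ and $\liminf\hat t_n>0$.
3. Suppose $\lambda_1<0$. For every smooth positive density and every $T\le\infty$, there is a nonempty open set of points $x$ at which the local slope (1.2) satisfies $\liminf_n\sup_{t\le T}\hat d(x,t)>d$ almost surely.

*Proof.* (1) Theorem 2 gives $d_\mu(t)\le d-ct$ for all $\mu$ and all $t\le T_0$. This includes $\mu=\mu_n$. Theorem 1 and Lemma 3.4 give $\hat d_n\to d$, and hence $\hat t_n\to0$.

For the rate, note that $d\ge3$, because $V\le0$ when $d\le2$. The variance formula for U-statistics gives

$$\operatorname{Var}S_{\mu_n}(t)\le C\big(t^d/n+t^{d/2}/n^2\big).$$

Also $S_\mu(t)\asymp t^{d/2}$ and $|\mathbb ES_{\mu_n}(t)-S_\mu(t)|\le1/n$. With $t_n=n^{-2/(d+2)}$, we obtain $S_{\mu_n}/S_\mu=1+O_{\mathbb P}(t_n)$ at both $t_n$ and $2t_n$. By (3.5),

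$$c\hat t_n\le d-\hat d_n\le d-d_{\mu_n}(t_n)=O_{\mathbb P}(t_n).$$

(2) If $\lambda_1<0$, one can take $p\propto\varphi_1$. By (3.5), $\sup_{t\le T}d_\mu(t)>d$, and this supremum strictly exceeds $\sup_{t\le t_0}d_\mu(t)$ for some $t_0>0$. Apply Theorem 1 on both intervals.

(3) Since $\int\varphi_1\mathcal Lp=\lambda_1\int\varphi_1p<0$, the open set $\{\mathcal Lp<0\}$ is nonempty. For fixed $t$, the law of large numbers and Lemma 3.4 give

$$\lim_n\hat d(x,t)=d-\frac{t\,\mathcal Lp(x)}{2p(x)\log2}+O(t^2).$$

At each point of that set, this exceeds $d$ for small $t$. ∎

**Remark 3.7 (Rounding).** For a fixed $\Omega$, Theorem 2 bounds the overshoot by $O(T)$. Rounding therefore recovers $d$ when $T$ is small enough for that $\Omega$. Rounding has no effect on the failure of $\hat t_n$ to tend to zero.

### 3.3. Which manifolds are tunable

By Corollary 3.6, tunability requires an embedding with $\lambda_1\ge0$, and it follows from an embedding with $\lambda_1>0$. In particular, $V>0$ everywhere is sufficient. The first two lemmas give obstructions.

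**Lemma 3.8 (Dimension three).** If $d=3$ and $\lambda_1\ge0$, then $\Omega$ is simply connected.

**Lemma 3.9 (Dimension four).** If $d=4$ and $\lambda_1\ge0$, then the induced metric multiplied by $\varphi_1^2$ has nonnegative isotropic curvature.

The next three give constructions. We embed the projective spaces $\mathbb{CP}^k$ and $\mathbb{HP}^k$ in Hermitian matrices by $[v]\mapsto vv^*/\sqrt2$, where $|v|=1$.

**Lemma 3.10 (Model spaces).** Round spheres of dimension at least two, $\mathbb{CP}^k$, $\mathbb{HP}^k$, and their products are $\infty$-tunable. On $\mathbb{HP}^2$ we have $V=16$.

**Lemma 3.11 (Bundles).** The total space of an $\mathbb{HP}^2$-bundle over a closed manifold, with structure group $PSp(3)$, has an embedding with $V>0$.

**Lemma 3.12 (Surgery).** Suppose a closed, possibly disconnected manifold has an embedding with $V>0$. Then so does every manifold obtained from it by a surgery of codimension at least four.

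Recall that a connected manifold is *2-connected* if $\pi_1=\pi_2=0$. It is then spin, so its Dirac index $\alpha(M)\in KO_d$ is defined.

**Theorem 3 (Classification).** Let $M$ be a closed connected manifold of dimension $d\ge1$.

1. If $M$ is tunable, it carries a metric of positive scalar curvature.
2. If $d\le3$, then $M$ is tunable if and only if it is diffeomorphic to $S^2$ or $S^3$. For $d=2$, the embedding must be a round sphere.
3. If $d=4$ and $M$ is simply connected and tunable, then $M$ is homeomorphic to $S^4$, $\mathbb{CP}^2$ or $S^2\times S^2$. These three manifolds are tunable.
4. If $d\ge5$ and $M$ is 2-connected, then
$$M\text{ is tunable}\iff M\text{ carries positive scalar curvature}\iff\alpha(M)=0.$$

*Proof.* Let $\Omega$ be an embedding with $\lambda_1\ge0$. Testing $\mathcal L$ on constants gives $\int V\ge0$. This is impossible for a closed curve. For a surface, $V=-|\mathrm{II}^\circ|^2/2$, so $\Omega$ is totally umbilic and hence a round sphere.

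Let $d\ge3$, and suppose that $\Omega$ is not a round sphere. Then $\mathrm{II}^\circ\not\equiv0$. Testing (3.2) on the positive first eigenfunction $f$ of the conformal Laplacian shows that its eigenvalue is strictly positive. The induced metric multiplied by $f^{4/(d-2)}$ then has positive scalar curvature. This proves (1).

For $d=3$, Lemma 3.8 and Perelman's theorem [31] give $M\cong S^3$. With Lemma 3.10, this proves (2). Part (3) follows from Lemma 3.9, Theorem A.4 and Lemma 3.10.

For (4), part (1) and Theorem A.5 give the implications from left to right. It remains to construct an embedding with $V>0$ when $\alpha(M)=0$.

If $d=5$ or $6$, then $M$ is a sphere or a connected sum of copies of $S^3\times S^3$, by Theorem A.6. Connected sums are surgeries of codimension $d$, so Example 3.2 and Lemma 3.12 apply.

Let $d\ge7$. By Theorem A.5, there is a spin bordism $W$ from $M_0$ to $M$, where $M_0$ is the disjoint union of a sphere and total spaces as in Lemma 3.11. Thus $M_0$ has an embedding with $V>0$. Since $B\mathrm{Spin}$ is 3-connected and $\dim W\ge8$, surgery below the middle dimension in the interior makes $W$ 3-connected. Because $M$ is 2-connected, the pair $(W,M)$ is then 3-connected.

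By Theorem A.6, $W$ is built from $M\times[0,1]$ using handles of index $j\ge4$. Seen from $M_0$, each such handle performs a surgery of codimension $j$, or adds a disjoint sphere if $j=d+1$. Repeated use of Lemma 3.12 finishes the proof. ∎

**Remark 3.13.** Every obstruction above was derived from $\lambda_1\ge0$ alone. Hence every embedding of an excluded manifold has $\lambda_1<0$, and both failures in Corollary 3.6 occur. In particular, maximizing the local slope (1.2) fails somewhere for *every* smooth positive density.

## 4. Examples

### 4.1. Angles and rotations

Data parametrized injectively by one angle lie on a closed curve. By Corollary 3.6(2), the uniform density on any such curve produces overestimation and a bandwidth bounded away from zero. The same holds on every closed surface other than a round sphere.

The rotation group $SO(3)$ is not tunable by Theorem 3(2), although it carries positive scalar curvature. No torus is tunable, since tori carry no metric of positive scalar curvature [22].

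The overshoot can be large. Let $\nu$ be uniform on the unit circle, and put $b_T=\sup_{t\le T}d_\nu(t)>1$. Kernel sums multiply under products. On the uniformly sampled product of $d$ unit circles, Theorem 1 therefore gives $\hat d_n\to b_Td$. For each fixed $T$, rounding also fails once $d$ is large.

### 4.2. A threshold within one family

On $S^1(R)\times S^3(r)\subset\mathbb R^6$, the potential is constant and

$$\lambda_1=\frac{3}{4r^2}-\frac1{4R^2}.$$

If $R>r/\sqrt3$ and $T$ is small, the rule is consistent for every square-integrable density. If $R<r/\sqrt3$, it fails for the uniform density and every $T$.

### 4.3. Dependence on the smooth structure

In dimensions $8k+1$ and $8k+2$, with $k\ge1$, there are exotic spheres with $\alpha\ne0$ [21]. They are homeomorphic to the standard sphere, which is tunable, but they are not tunable themselves.

## 5. Conclusion and future work

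The limit of slope maximization can be identified without regularity assumptions. On a closed submanifold with $\lambda_1\ne0$, the sign of $\lambda_1$ decides whether the rule is consistent for all square-integrable densities when $T$ is small. Among 2-connected manifolds of dimension at least five, a consistent embedding exists exactly when a metric of positive scalar curvature does.

We have not decided whether the embeddings in Theorem 3(4) can be chosen to work for $T=\infty$. We also do not know whether 2-connectedness can be weakened to simple connectedness for $d\ge5$. It cannot in dimension four, where $\mathbb{CP}^2\#\mathbb{CP}^2$ has positive scalar curvature but is not tunable. Manifolds with boundary and noisy samples are further directions.

## References

1. M. Andersson, Concentration bounds for intrinsic dimension estimation using Gaussian kernels, arXiv:2512.04861.
2. R. Coifman, Y. Shkolnisky, F. Sigworth and A. Singer, Graph Laplacian tomography from unknown random projections, *IEEE Trans. Image Process.* 17 (2008).
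3. T. Berry and J. Harlim, Variable bandwidth diffusion kernels, *Appl. Comput. Harmon. Anal.* 40 (2016).
4. T. Berry and J. Harlim, Iterated diffusion maps for feature identification, *Appl. Comput. Harmon. Anal.* 45 (2018).
5. P. Grassberger and I. Procaccia, Measuring the strangeness of strange attractors, *Physica D* 9 (1983).
6. M. Hein and J.-Y. Audibert, Intrinsic dimensionality estimation of submanifolds in $\mathbb R^d$, *ICML* (2005).
7. L. Grillet and J. Souto, Effective estimation of the dimension of a manifold from random samples, arXiv:2209.01839.
8. J. Kim, A. Rinaldo and L. Wasserman, Minimax rates for estimating the dimension of a manifold, arXiv:1605.01011.
9. J. Seo, W. Jeong and J. Kim, Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker–Planck equation, arXiv:2609.04822.
10. R. Coifman and S. Lafon, Diffusion maps, *Appl. Comput. Harmon. Anal.* 21 (2006).
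11. M. Hein, J.-Y. Audibert and U. von Luxburg, Graph Laplacians and their convergence on random neighborhood graphs, *J. Mach. Learn. Res.* 8 (2007).
12. R. C. T. da Costa, Quantum mechanics of a constrained particle, *Phys. Rev. A* 23 (1981).
13. H. B. Lawson and J. Simons, On stable currents and their application to global problems in real and complex geometry, *Ann. of Math.* 98 (1973).
14. J.-R. Gu and H.-W. Xu, The sphere theorems for manifolds with positive scalar curvature, *J. Differential Geom.* 92 (2012).
15. Y. Shen and R. Ye, On stable minimal surfaces in manifolds of positive bi-Ricci curvatures, *Duke Math. J.* 85 (1996).
16. B.-L. Chen and X.-P. Zhu, A conformally invariant classification theorem in four dimensions, *Comm. Anal. Geom.* 22 (2014).
17. M. Gromov and H. B. Lawson, The classification of simply connected manifolds of positive scalar curvature, *Ann. of Math.* 111 (1980).
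18. H. B. Lawson and M.-L. Michelsohn, Embedding and surrounding with positive mean curvature, *Invent. Math.* 77 (1984).
19. M.-L. Labbi, Stability of the $p$-curvature positivity under surgeries and manifolds with positive Einstein tensor, *Ann. Global Anal. Geom.* 15 (1997).
20. S. Stolz, Simply connected manifolds of positive scalar curvature, *Ann. of Math.* 136 (1992).
21. N. Hitchin, Harmonic spinors, *Adv. Math.* 14 (1974).
22. M. Gromov and H. B. Lawson, Spin and scalar curvature in the presence of a fundamental group I, *Ann. of Math.* 111 (1980).
23. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford, 2013.
24. N. Berline, E. Getzler and M. Vergne, *Heat Kernels and Dirac Operators*, Springer, 1992.
25. P. Li and S.-T. Yau, On the parabolic kernel of the Schrödinger operator, *Acta Math.* 156 (1986).
26. K. Borsuk, Sur la courbure totale des courbes fermées, *Ann. Soc. Polon. Math.* 20 (1947).
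27. S. Brendle, *Ricci Flow and the Sphere Theorem*, AMS, 2010.
28. H. Seshadri, Manifolds with nonnegative isotropic curvature, *Comm. Anal. Geom.* 17 (2009).
29. C. T. C. Wall, Geometrical connectivity I, *J. London Math. Soc.* 3 (1971).
30. S. Smale, On the structure of 5-manifolds, *Ann. of Math.* 75 (1962).
31. J. Morgan and G. Tian, *Ricci Flow and the Poincaré Conjecture*, AMS, 2007.

## Appendix A. Classical results

**Theorem A.1 (Self-bounding functions [23, Chapters 3 and 6]).** Let $Z\ge0$ be a function of independent variables $X_1,\dots,X_n$. Suppose there are functions $Z_i$ not involving $X_i$ such that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then $\operatorname{Var}Z\le\mathbb EZ$, and

$$\mathbb P(|Z-\mathbb EZ|>x)\le2\exp\Big(-\frac{x^2}{2\mathbb EZ+2x/3}\Big).$$

**Theorem A.2 (Heat kernel [24, Chapter 2], [25]).** Let $\rho$ be geodesic distance on $\Omega$. For small $t$,

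$$0<P_t(x,y)\le Ct^{-d/2}e^{-c\rho^2/t}.$$

For sufficiently large $J$,

$$P_t(x,y)=(\pi t)^{-d/2}e^{-\rho^2/t}\sum_{j=0}^Jt^ja_j(x,y)+O(t^2)\quad\text{in }C^1(\Omega\times\Omega).$$

The $a_j$ are smooth and supported near the diagonal, and $a_0=1+O(\rho^2)$.

**Theorem A.3 (Fenchel–Borsuk [26]).** A closed regular curve in $\mathbb R^N$ has total curvature at least $2\pi$. Equality holds only for plane convex curves.

**Theorem A.4 (Isotropic curvature [27, Chapter 9], [28]).** Suppose a closed simply connected Riemannian 4-manifold has nonnegative isotropic curvature, meaning that

$$I:=R_{1313}+R_{1414}+R_{2323}+R_{2424}-2R_{1234}\ge0$$

in every orthonormal frame. Then it is homeomorphic to $S^4$, $\mathbb{CP}^2$ or $S^2\times S^2$.

The cited classification treats irreducible metrics and gives the first two cases. The de Rham decomposition gives the third.

**Theorem A.5 (Lichnerowicz–Hitchin [21], Stolz [20]).** A closed spin manifold of positive scalar curvature has $\alpha=0$. A closed spin manifold with $\alpha=0$ is spin bordant to the total space, possibly empty or disconnected, of an $\mathbb{HP}^2$-bundle with structure group $PSp(3)$.

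**Theorem A.6 (Wall [29], Smale [30]).** Let $W$ be a compact bordism with one end $M$. If $(W,M)$ is $r$-connected and $r\le\dim W-4$, then $W$ has a handle decomposition on $M$ with no handles of index at most $r$. A closed 2-connected manifold of dimension five or six is diffeomorphic to a sphere or a connected sum of copies of $S^3\times S^3$.

## Appendix B. Gaussian kernel proofs

### B.1. Proof of Lemma 3.3

The matrix $K_t(X_i,X_j)$ is the Gram matrix of unit vectors $v_i$ with nonnegative inner products. Thus $Z=\|\sum_iv_i\|$. Put $Z_i=\|\sum_{j\ne i}v_j\|$, so that $0\le Z-Z_i\le1$.

With $v=Z^{-1}\sum_jv_j$, we have

$$Z_i\ge\Big\langle\sum_{j\ne i}v_j,v\Big\rangle=Z-\langle v_i,v\rangle.$$

Summing gives $\sum_i(Z-Z_i)\le Z$, so Theorem A.1 applies. Its variance bound yields $m-1\le\mathbb EZ\le m$. Apply its tail bound with $x=\eta m$, using $\eta m\ge1$ and $m\ge\sqrt n$. ∎

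### B.2. Proof of Lemma 3.4

Near $x$, write $\Omega$ as a graph

$$y=x+z+\tfrac12\mathrm{II}(z,z)+O(|z|^3),\qquad z\in T_x\Omega.$$

The rest of $\Omega$ contributes an exponentially small term. The volume element is $1+\frac12|\mathrm{II}(z,\cdot)|^2+O(|z|^3)$, and

$$|x-y|^2=|z|^2+\tfrac14|\mathrm{II}(z,z)|^2+O(|z|^5).$$

For $z\sim\mathcal N(0,\frac t2I_d)$,

$$\mathbb E|\mathrm{II}(z,\cdot)|^2=\tfrac t2|\mathrm{II}|^2,\qquad \mathbb E|\mathrm{II}(z,z)|^2=\tfrac{t^2}4\big(|H|^2+2|\mathrm{II}|^2\big).$$

Odd terms integrate to zero, and the Christoffel symbols vanish at $z=0$. Taylor expansion therefore gives

$$A_tf=f+\tfrac t4\Delta f+\Big(\tfrac t4|\mathrm{II}|^2-\tfrac t{16}\big(|H|^2+2|\mathrm{II}|^2\big)\Big)f+O(t^2).$$

This is the stated expansion, and (3.5) follows from (3.3).

By Schur's test, the $A_t$ are uniformly bounded on $L^2$. Smooth functions are dense, so $A_t\to I$ strongly. Thus $F_\mu(t)\to\|p\|_2^2$ for $p\in L^2$, which proves the last assertion. ∎

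### B.3. Proof of Lemma 3.5

Write $G_t(x,y)=t^{-d/2}e^{-c|x-y|^2/t}+t$, allowing $c>0$ to decrease between estimates. Near the diagonal, $e=\rho^2-|x-y|^2$ is smooth, nonnegative and vanishes to fourth order. Theorem A.2 gives

$$A_t(x,y)-P_t(x,y)=(\pi t)^{-d/2}K_t(x,y)\Big(1-e^{-e/t}\sum_jt^ja_j\Big)+O_{C^1}(t^2).$$

Put $u=|x-y|^2/t$. The last factor is at most $Ct(1+u)^2$ in absolute value, and its gradient is at most $C\sqrt t(1+u)^2$. Hence

$$|R_t(x,y)|+\sqrt t\,|\nabla R_t(x,y)|\le CG_t(x,y).\tag{B.1}$$

*Part 1.* The function $S_\mu$ is nondecreasing because $\mu$ is positive. The Fourier representation

$$S_\mu(t)=c_Nt^{N/2}\int|\hat\mu(\xi)|^2e^{-t|\xi|^2/4}\,d\xi$$

shows that $t^{-N/2}S_\mu(t)$ is nonincreasing. Together these facts give $F_\mu(at)\le C_aF_\mu(t)$.

Partition $\Omega$ into at most $Ct^{-d/2}$ sets of diameter at most $\sqrt t$. Cauchy–Schwarz gives $F_\mu(t)\ge c\mu(\Omega)^2$. Consequently,

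$$\iint G_t\,d\mu\,d\mu\le CF_\mu(t).\tag{B.2}$$

Now (B.1) gives $|E_\mu(t)-F_\mu(t)|\le CtF_\mu(t)$.

*Part 2.* Uniform boundedness follows from (B.1) and Schur's test. For smooth $f$, Lemma 3.4 gives $R_tf=O(t)$. Strong convergence follows by density.

*Part 3.* Intrinsic and Euclidean distances on $\Omega$ are comparable. Put $\delta=(|x-x'|+|y-y'|)/\sqrt t$. Integrating (B.1) along geodesics gives

$$|R_\tau(x',y')-R_\tau(x,y)|\le C\delta e^{C\delta^2}G_t(x,y).$$

We have $P_{\eta t}1=1+O(t)$. For small $\eta$, the Gaussian bound in Theorem A.2 gives

$$\iint P_{\eta t}(x,x')P_{\eta t}(y,y')\,\delta e^{C\delta^2}\,dx'\,dy'\le C\sqrt\eta.$$

The kernel of $P_{\eta t}R_\tau P_{\eta t}-R_\tau$ is therefore bounded by $C(\sqrt\eta+t)G_t$. Integrate against $\mu\otimes\mu$ and use (B.2). ∎

### B.4. Proof of Lemma 3.10

Scale the sphere to have diameter one. On each of the three types of space, $u=|x-y|^2$ has density proportional to $u^a(1-u)^b$ on $[0,1]$ when $y$ is uniform. Here $a=d/2-1$. The exponent $b$ equals $a$ for spheres, $0$ for $\mathbb{CP}^k$ and $1$ for $\mathbb{HP}^k$.

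These spaces are two-point homogeneous, so $A_t$ acts by a scalar on each eigenspace of the Laplacian. The corresponding zonal function is a positive multiple of the Jacobi polynomial

$$u^{-a}(1-u)^{-b}\,\partial_u^\ell\big[u^{a+\ell}(1-u)^{b+\ell}\big].$$

Integrating by parts $\ell$ times and substituting $u=tw$ shows that the scalar is

$$c_\ell\int_0^{1/t}e^{-w}w^{a+\ell}(1-tw)^{b+\ell}\,dw,\qquad c_\ell>0.$$

Since $b\ge0$, this decreases with $t$. Thus $0\preceq A_{2t}\preceq A_t$ for every $t$, and these inequalities pass to tensor products. By (3.3), $d_\mu(t)\le d$ for all $t$, which proves $\infty$-tunability.

For $\mathbb{HP}^2$, take $a=3$, $b=1$ and $\ell=0$. This gives $A_t1=1-4t+O(t^2)$, so $V=16$ by Lemma 3.4. ∎

## Appendix C. Geometric proofs

We write $g$ for the induced metric and $h_{ij}=\mathrm{II}(e_i,e_j)$ in an orthonormal frame. If $\lambda_1\ge0$, then $\Delta\varphi_1\le V\varphi_1$.

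### C.1. Proof of Lemma 3.8

Suppose that $\Omega$ is not simply connected. Put $w=2\log\varphi_1$, and let $\gamma$ be a shortest closed curve for $e^{2w}g$ in a nontrivial free homotopy class. Parametrize it by $g$-arclength on $[0,L]$, with tangent $e_1$. Its geodesic curvature in $\Omega$ is $k=\nabla^\perp w$. Its curvature $\kappa$ in $\mathbb R^N$ satisfies $\kappa^2=|k|^2+|h_{11}|^2$.

For every periodic field $Y$ normal to $\gamma$ in $\Omega$, the second variation of $\int e^w\,ds$ gives

$$0\le\int e^w\Big(|\nabla_s^\perp Y|^2-R(Y,e_1,Y,e_1)+\nabla^2w(Y,Y)-\langle k,Y\rangle^2\Big)ds.\tag{C.1}$$

The Hermitian extension of this inequality holds for complex fields.

*Test fields.* Diagonalize the holonomy of the complexified normal bundle of $\gamma$ in $\Omega$. This gives a parallel unitary frame $E_2,E_3$ with $E_j(L)=e^{i\Theta_j}E_j(0)$ and $|\Theta_j|\le\pi$. Define

$$\theta_j(s)=\Theta_j\frac{\int_0^s\kappa}{\int_0^L\kappa},\qquad Y_j=e^{-w/2-i\theta_j}E_j.$$

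The fields $Y_j$ are periodic, and Theorem A.3 gives $|\theta_j'|\le\kappa/2$.

We have

$$w''=\nabla^2w(e_1,e_1)+|k|^2,\qquad \Delta w\le2V-\tfrac12(w')^2-\tfrac12|k|^2.$$

Sum (C.1) over $Y_2$ and $Y_3$. The terms in $(w')^2$ cancel and $\int w''=0$, leaving

$$0\le\int\Big((\theta_2')^2+(\theta_3')^2+2V-\mathrm{Ric}(e_1,e_1)-\tfrac12|k|^2\Big)ds.$$

*Curvature terms.* Put $b=h_{22}+h_{33}$ and $Q=|h_{12}|^2+|h_{13}|^2$. Then

$$\mathrm{Ric}(e_1,e_1)=\langle h_{11},b\rangle-Q,\qquad |\mathrm{II}|^2\ge|h_{11}|^2+\tfrac12|b|^2+2Q.$$

It follows that $2V-\mathrm{Ric}(e_1,e_1)\le-\frac12|h_{11}|^2-Q$. Therefore

$$0\le\int\Big((\theta_2')^2+(\theta_3')^2-\tfrac12\kappa^2-Q\Big)ds\le0.$$

*Equality.* We must have $Q\equiv0$, $\int\kappa=2\pi$ and $|\Theta_2|=|\Theta_3|=\pi$. By Theorem A.3, $\gamma$ is a plane curve, so its normal bundle in $\mathbb R^N$ has trivial holonomy. Since $Q\equiv0$, the fields $E_j$ are also parallel in that bundle. This forces $\Theta_j=0$, a contradiction. ∎

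### C.2. Proof of Lemma 3.9

Put $a=h_{11}+h_{22}$, $b=h_{33}+h_{44}$ and $Q=\sum_{i\le2<j}|h_{ij}|^2$. The Gauss equation gives

$$I=\langle a,b\rangle-Q-2\langle h_{13},h_{24}\rangle+2\langle h_{14},h_{23}\rangle\ge\langle a,b\rangle-2Q.$$

Since $|\mathrm{II}|^2\ge\frac12|a|^2+\frac12|b|^2+2Q$, we obtain

$$I\ge\tfrac12|H|^2-|\mathrm{II}|^2=2V.\tag{C.2}$$

In dimension four, replacing $g$ by $\varphi_1^2g$ replaces $I$ by $\varphi_1^{-2}(I-2\Delta\varphi_1/\varphi_1)$. By (C.2), this is at least $2\lambda_1\varphi_1^{-2}\ge0$. ∎

### C.3. Proof of Lemma 3.11

The group $PSp(3)$ acts orthogonally by conjugation on quaternionic Hermitian matrices, and the embedding of $\mathbb{HP}^2$ is equivariant. The total space therefore lies in an associated Euclidean vector bundle over the base $B$. Embed this vector bundle in $B\times\mathbb R^k$, isometrically on fibers, and embed $B$ in $\mathbb R^l$.

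Now apply $(b,v)\mapsto(b/\varepsilon,v)$. Up to translation, the resulting embedding has the local form

$$(z,y)\longmapsto\Big(\frac{\beta(\varepsilon z)-\beta(0)}{\varepsilon},\ U(\varepsilon z)y\Big),\qquad y\in\mathbb{HP}^2.$$

Here $\beta$ is a chart of $B$, and $U$ is a smooth family of linear isometries. As $\varepsilon\to0$, this converges locally in $C^2$ to the product of a flat space and $\mathbb{HP}^2$. The convergence is uniform in the base point, by compactness. Hence $V\to16$ uniformly. ∎

### C.4. Proof of Lemma 3.12

Let $\Omega\subset\mathbb R^N$ have $V>0$. Let $\Sigma\subset\Omega$ be the framed surgery sphere, of codimension $q\ge4$, and let $r$ be intrinsic distance to $\Sigma$.

Form the trace $Z$ of the surgery by attaching a handle to the top of $\Omega\times[-1,1]$. Embed $Z$ in a sufficiently large Euclidean space, keeping the product embedding on $\Omega\times[-1,\frac12]$. Let $D\subset Z$ be the core disc of the handle, extended by $\Sigma\times[0,1]$. It has codimension $q$.

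We construct the surgered manifold as a hypersurface $\Omega'\subset Z$. It follows $\Omega\times\{0\}$ away from $\Sigma$ and bends upward into a thin tube around $D$.

*The potential of a hypersurface.* For a symmetric form $B$, put $\Psi(B)=|\operatorname{tr}B|^2-2|B|^2$. Let $A$ be the shape operator of $\Omega'$ in $Z$. The normal of $\Omega'$ in $Z$ is orthogonal to the normal space of $Z$, so

$$4V_{\Omega'}=\Psi\big(\mathrm{II}_Z|_{T\Omega'}\big)+\Psi(A).\tag{C.3}$$

The first term is always at least $-C_1$. By compactness and $V_\Omega>0$, there are $c_1,\theta_0>0$ such that it is at least $c_1$ in the product region whenever $T\Omega'$ is within angle $\theta_0$ of horizontal.

In the product region, take $\Omega'=\{(x,h):(r(x),h)\in\gamma\}$. The profile curve $\gamma$ has unit speed and satisfies

$$r'=-\cos\theta,\qquad h'=\sin\theta,\qquad \theta'=k.$$

Put $a=\sin\theta/r$. The operator $A$ has one eigenvalue $-k$ and $q-1$ eigenvalues $a(1+O(r))$. Its remaining eigenvalues are $O(ar)$. If $k=\xi a$ with $0\le\xi\le1/3$, then

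$$\Psi(A)=a^2\Big((q-1)(q-3)-2(q-1)\xi-\xi^2+O(r)\Big)\ge\tfrac12a^2\tag{C.4}$$

for $r\le r_1$, where $r_1$ is small. The inequality holds because the terms before $O(r)$ sum to at least $8/9$ when $q\ge4$.

*The profile.* We choose $\gamma$ in three stages.

1. Starting from $(r,h)=(r_1,0)$, increase $\theta$ smoothly from $0$ to a small $\theta_1<\theta_0$ over length $r_1/2$. We can arrange $\Psi(A)=O(\theta_1^2/r_1^2)$. Thus (C.3) is positive if $\theta_1$ is small enough.
2. Keep $\theta=\theta_1$ until reaching a radius $r_2$ with $\sin^2\theta_1/r_2^2>4C_1$. The first term of (C.3) is at least $c_1$, and the second is nonnegative by (C.4).
3. Set $k=a/4$. Then $r\sin^4\theta$ is constant, so $\theta$ reaches $\pi/2$ at the positive radius $r_2\sin^4\theta_1$. This takes length at most $2\pi r_2/\sin\theta_1$. Throughout this stage $a^2>4C_1$, so (C.3) is positive by (C.4).

Continue vertically, and mollify $\theta$ at the two ends of the third stage. On a sufficiently small mollification scale, the conditions $0\le k\le a/3$ and $a^2>2C_1$ persist there. Taking first $\theta_1$ and then $r_2$ small keeps the entire bend below height $1/4$.

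*The tube.* The vertical part is the distance tube around $D$ of some radius $\rho\le r_2$. Continue this tube over the rest of $D$. It has $q-1$ principal curvatures $1/\rho+O(1)$, and the others are bounded. Hence

$$4V_{\Omega'}\ge\frac{(q-1)(q-3)}{\rho^2}-\frac C\rho>0$$

if $r_2$ is small enough. The hypersurface $\Omega'$ is the result of the surgery, and it has $V>0$ everywhere. ∎
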